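# A SLLN for the Class Cover Problem with Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a strong law of large numbers for the domination number of a class cover catch digraph built from a stationary ergodic sequence in $\mathbb R^d$, for every dimension and every norm. Independence is replaced by one qualitative condition: the conditional law of an observation, given the distant past, becomes absolutely continuous with respect to its marginal law. We also require that the two classes share no points and no singular component. No mixing is needed. The proof uses martingales to show that almost every realization of the sample looks Poisson from a typical location. In an additive noise model we obtain a converse: the strong law holds for every ergodic signal with uniform marginal, at every ratio of class sizes, if and only if the noise has a density.

**Keywords** - class cover problem, catch digraphs, domination, strong law of large numbers, stationary ergodic sequence, Poisson approximation, classification

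## 1 Introduction

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and two disjoint finite sets, a *target* class $X$ and a non-empty *non-target* class $Y$. The *covering ball* of $x\in X$ is the open ball with center $x$ and radius $\operatorname{dist}(x,Y)$. The class cover problem (CCP) asks for the least number $\gamma(X,Y)$ of covering balls whose union contains $X$.

Drawing an arc from $x$ to every target point in its ball gives the *class cover catch digraph*, and $\gamma(X,Y)$ is its domination number. In classification, the centers of a minimum cover act as prototypes for the target class [PMDS03]. Thus $\gamma$ measures how far a training set can be compressed.

The problem goes back to Cannon and Cowen [CC00]. For uniform samples on an interval, Priebe, DeVinney and Marchette [PDM01] determined the distribution of $\gamma$. DeVinney and Wierman [DW02] then proved that, with $\lfloor an\rfloor$ target and $n$ non-target points, $\gamma/n$ converges almost surely to

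$$\varphi_1(a)=\frac{a(13a+12)}{3(a+1)(3a+4)}. \tag{1}$$

Wierman and Xiang treated non-uniform densities on the line [WX08] and proved a central limit theorem in the uniform case [XW09]. Ceyhan, Wierman and Xiang [CWX21] obtained a strong law for Poisson points in the plane and a weak law for samples from bounded continuous densities, with extensions to higher dimensions.

All of these results assume independent observations, while training data often come from a time series or a Markov chain. Ergodicity alone cannot be expected to replace independence: Arlotto and Steele [AS16] showed that it does not suffice for the strong law of the traveling salesman problem. We show that ergodicity does suffice for the CCP under a weak absolute continuity condition, and that this condition cannot be relaxed for additive noise.

## 2 The CCP for Stationary Samples

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be a strictly stationary ergodic sequence in $\mathbb R^d\times\mathbb R^d$, with marginal laws $F_X$ and $F_Y$. The two classes may depend on each other. Put

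$$\mathcal X_m=\{X_1,\dots,X_m\},\qquad \mathcal Y_n=\{Y_1,\dots,Y_n\},\qquad \Gamma_{m,n}=\gamma(\mathcal X_m,\mathcal Y_n).$$

We write $|A|$ for Lebesgue measure and $\#A$ for cardinality.

Let $\mathcal F_i=\sigma(X_j,Y_j:j\le i)$. Let $\theta(k)$ be the expected mass of the part of $P[X_0\in\cdot\mid\mathcal F_{-k}]$ that is singular to $F_X$, plus the corresponding quantity for $Y_0$ and $F_Y$. Mixtures of absolutely continuous measures are absolutely continuous, so $\theta$ is non-increasing. Our hypotheses are the following.

- **(H1)** $P[X_0=Y_j]=0$ for every $j\in\mathbb Z$.
- **(H2)** The Lebesgue-singular parts of $F_X$ and $F_Y$ are mutually singular.
- **(H3)** $\theta(k)\to0$ as $k\to\infty$.

Condition (H1) says that a cover exists, and (H2) holds whenever one class has a density. Condition (H3) does not ask the conditional laws to be close to the marginal laws.

A dependent sequence may repeat its values, as a Metropolis chain does, and repetitions do not affect $\gamma$. We therefore let $f_X$ be the Lebesgue density of the absolutely continuous part of

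$$P[X_0\in\cdot\,,\ X_0\ne X_{-j}\text{ for all }j\ge1],$$

and define $f_Y$ in the same way. If $F_X$ has a density and there are no repetitions, $f_X$ is that density.

**Lemma 1.** *(i) Every absolutely regular ($\beta$-mixing) sequence satisfies (H3), whatever its mixing rate.*

*(ii) Suppose that $(X_0,Y_0)$ has a conditional Lebesgue density on $\mathbb R^{2d}$ given $\mathcal F_{-1}$, or given a larger $\sigma$-field. Then (H1)–(H3) hold, and $f_X,f_Y$ are the marginal densities.*

*Proof.* The singular mass of one probability measure with respect to another is at most their total variation distance. Hence $\theta(k)\le2\beta(k)$, which gives (i).

In (ii), averaging gives a conditional density given $\mathcal F_{-1}$. Almost surely, then, $X_0$ and $Y_0$ differ from each other and from all earlier observations. If $p$ is the conditional density of $X_0$, then $Ep$ is its marginal density, and almost surely $p=0$ a.e. on $\{Ep=0\}$. The same holds for $Y_0$, so $\theta(1)=0$. □

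Part (i) covers independent pairs and stationary aperiodic Harris recurrent chains [Bra05]. Part (ii) covers causal linear processes with an invertible leading coefficient and i.i.d. innovations having a density, including those with long memory. It also covers any ergodic sequence observed through independent i.i.d. noise with a density. Such a sequence need not even be weakly mixing.

## 3 Main Result

**Theorem 1.** *For each norm on $\mathbb R^d$ there is a continuous function $\varphi:[0,\infty)\to[0,\infty)$ with the following property. If $(X_i,Y_i)$ is stationary, ergodic and satisfies (H1)–(H3), then with probability one,*

$$\frac{\Gamma_{m,n}}{n}\longrightarrow\int_{\{f_Y>0\}}f_Y(z)\,\varphi\!\left(\frac{a f_X(z)}{f_Y(z)}\right)dz \tag{2}$$

*whenever $n\to\infty$ and $m/n\to a\in(0,\infty)$. Moreover $0<\varphi(a)\le a$ for $a>0$, and $\varphi(a)/a\to1$ as $a\to0$. When $d=1$, $\varphi$ is the function (1).*

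Thus dependence affects the limit only through repeated values. The densities need not be bounded, continuous or compactly supported. For independent samples the theorem includes an almost sure form of the weak law in [CWX21].

Condition (H2) cannot be dropped. For independent uniform samples on a common segment in the plane, the limit is $\varphi_1(a)$, while the integral in (2) is zero.

The second theorem concerns (H3). Let $T=[0,1)^d$ and let $\kappa$ be a probability measure on $T$. A *signal* is a stationary ergodic sequence $(Z_i)$ with uniform marginal on $T$. Let $(\zeta_i)$ be i.i.d. with law $\kappa$, let $(Y_i)$ be i.i.d. uniform on $T$, and let the three sequences be independent. Put

$$X_i=Z_i+\zeta_i \pmod 1.$$

Both classes are then uniform on $T$. Distances are still measured in $\mathbb R^d$.

**Theorem 2.** *Let $\sigma$ be the mass of the Lebesgue-singular part of $\kappa$.*

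*(i) If $\sigma=0$, then $\Gamma_{\lfloor an\rfloor,n}/n\to\varphi(a)$ a.s. for every signal and every $a>0$.*

*(ii) If $\sigma>0$, then for each $a>0$ there is a signal, which is a Markov chain, such that $\Gamma_{\lfloor an\rfloor,n}/n$ converges a.s. to $\varphi(a)$ along one deterministic subsequence and to $\varphi((1-\sigma)a)$ along another. These limits differ for all sufficiently small $a$. They differ for all $a$ if $d=1$ or $\sigma=1$.*

So the strong law holds for all signals and all ratios exactly when $\kappa$ has a density. Any singular component can destroy it, even one of small mass or of full Hausdorff dimension.

## 4 Sketch of Proof

The proof in [DW02] embeds the samples in Poisson processes, which requires independence. We instead fix the realization, choose a location $z$, and magnify the sample about $z$ by the factor $n^{1/d}$.

Section 5.1 shows that the resulting picture is asymptotically Poisson, for almost every realization. We add the observations in time order and track the set of locations whose window is still empty. A martingale estimate replaces each observation by its conditional law given the past. By (H3), that law nearly has a density. By stationarity, these densities cannot keep oscillating at the scale $n^{-1/d}$, and the ergodic theorem averages them.

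Section 5.2 bounds $\gamma$ above and below by integrals of local covering numbers. Section 5.3 shows that the singular part of the target class is cheap to cover. Sections 5.4 and 5.5 pass to the limit. Theorem 2 is proved in Section 6.

Several of these ideas have earlier sources. Poisson limits were derived from sums of conditional probabilities by Freedman [Fre74] and by Durrett and Resnick [DR78]. Györfi [Gyo81] used conditional densities to handle ergodic samples in density estimation. Almost sure Poisson statistics at a random location are studied for exponentially mixing digit sequences in [ABC+24]. Local Poisson approximation and two-sided bounds on cubes are standard for independent points [PY03, Yuk98, MP21], and first-visit probabilities come from the Kesten–Spitzer–Whitman range theorem [Spi64].

## 5 Proof

Write $\varepsilon=n^{-1/d}$, and let $C^h$ be the closed $h$-neighborhood of a compact set $C$. Fix a Lebesgue-null Borel set $S$ that carries the singular parts of $F_X$ and $F_Y$.

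Call $X_i$ *$k$-fresh* if $X_i\notin S$ and $X_i$ differs from $X_{i-1},\dots,X_{i-k+1}$, and likewise for $Y_i$. These events decrease with $k$, so

$$P[X_0\in\cdot\,,\ X_0\text{ is $k$-fresh}]=f_X\,dz+(\text{a measure of mass }\delta_k),\qquad\delta_k\to0. \tag{3}$$

### 5.1 Poisson Approximation

**Lemma 2.** *Let $A,A',D$ be bounded Borel sets. With probability one, whenever $m/n\to a\in(0,\infty)$,*

$$\big|\{z\in D:\mathcal X_m\cap(z+\varepsilon A)=\emptyset,\ \mathcal Y_n\cap(z+\varepsilon A')=\emptyset\}\big|\to\int_De^{-a|A|f_X-|A'|f_Y}\,dz.$$

*The same holds if the points of $S$ are removed from either sample.*

*Proof.* The left side is monotone in $m$ and the right side is continuous in $a$. We may therefore fix $a$ and take $m=\lfloor an\rfloor$. Put $N=\max(m,n)$ and $\rho=\operatorname{diam}(A\cup A'\cup\{0\})$.

*Step 1: removing $S$.* Choose a compact $C\subset S$ with $F_X(S\setminus C)<\delta$. The set of $z$ for which $z+\varepsilon A$ meets $\mathcal X_m\cap S$ has measure at most

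$$|C^{\rho\varepsilon}|+\frac{|A|}{n}\,\#\{i\le m:X_i\in S\setminus C\}.$$

Since $|C|=0$, the upper limit is a.s. at most $a|A|\delta$. The same argument applies to $\mathcal Y_n$. It suffices to prove the lemma with $S$ removed from both samples.

*Step 2: a telescoping sum.* Let $K_i=X_i-\varepsilon A$ if $1\le i\le m$ and $X_i\notin S$. Let $K_i'=Y_i-\varepsilon A'$ if $1\le i\le n$ and $Y_i\notin S$. In all other cases these sets are empty. Let $I_i$ be the indicator of the complement of $\bigcup_{j\le i}(K_j\cup K_j')$, so that $I_i=1$ for $i\le0$. Define the deterministic functions

$$\lambda_i=\frac{|A|f_X1_{\{i\le m\}}+|A'|f_Y1_{\{i\le n\}}}{n},\qquad w_i=1_D\exp\Big(-\sum_{j=i+1}^N\lambda_j\Big).$$

We must show that $\Delta_n=\int w_NI_N-\int w_0$ tends to zero. Since $w_{i-1}=w_ie^{-\lambda_i}$,

$$\Delta_n=\sum_{i=1}^N\int w_i\big[(1-e^{-\lambda_i})I_{i-1}-(I_{i-1}-I_i)\big]\,dz. \tag{4}$$

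Fix $k$, and put $F=|A|f_X+|A'|f_Y$. Replacing $1-e^{-\lambda_i}$ by $\lambda_i$ in (4) costs at most $N\int(F/n-1+e^{-F/n})$, which tends to zero by dominated convergence. Replacing $\lambda_iI_{i-1}$ by $\lambda_iI_{i-k}$ costs at most $(k/n)\int F$, because $I_i(z)$ is non-increasing in $i$.

Let $\tilde K_i=K_i$ if $X_i$ is $k$-fresh and $\tilde K_i=\emptyset$ otherwise. Define $\tilde K_i'$ similarly. Suppose that $i\ge k$ and that no two distinct points among $X_j,Y_j$, $i-k<j\le i$, are within distance $\rho\varepsilon$. Then the sets attached to distinct points are disjoint, while a repeated point adds nothing to the union. Using (H1), we get

$$I_{i-1}-I_i=I_{i-k}\big(1_{\tilde K_i}+1_{\tilde K_i'}\big). \tag{5}$$

For each $h>0$, the ergodic theorem bounds the upper frequency of the remaining indices by the probability that two distinct points among $2k$ consecutive observations are within distance $h$. This probability tends to zero with $h$. Both sides of (5) always have integral $O(1/n)$. Hence, almost surely,

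$$\Delta_n=o(1)-\sum_{i=1}^m\int W_i\Big(1_{\tilde K_i}-\frac{|A|f_X}{n}\Big)-\sum_{i=1}^n\int W_i\Big(1_{\tilde K_i'}-\frac{|A'|f_Y}{n}\Big), \tag{6}$$

where $W_i=w_iI_{i-k}$ is $\mathcal F_{i-k}$-measurable and takes values in $[0,1]$.

*Step 3: the conditional laws.* We estimate the first sum in (6). Let

$$\mu_i=P[X_i\in\cdot\,,\ X_i\text{ is $k$-fresh}\mid\mathcal F_{i-k}]=p_i\,dz+\mu_i^s$$

be the Lebesgue decomposition, with $p_i$ jointly measurable and stationary in $i$. Put $\bar p=Ep_0$.

The measure $\mu_i$ is dominated by the conditional law of $X_i$ restricted to $S^c$. On $S^c$, absolute continuity with respect to $F_X$ implies Lebesgue absolute continuity. Together with (3), this gives

$$E\mu_0^s(\mathbb R^d)\le\theta(k),\qquad\|\bar p-f_X\|_1\le\theta(k)+\delta_k. \tag{7}$$

We pass from $1_{\tilde K_i}(z)$ to $|A|f_X(z)/n$ by four replacements.

(a) The variables $\int W_i(z)\big(1_{\tilde K_i}(z)-\mu_i(z+\varepsilon A)\big)dz$ are $\mathcal F_i$-measurable and bounded by $|A|/n$. They have mean zero given $\mathcal F_{i-k}$, so they are martingale differences along each residue class modulo $k$. By Azuma's inequality, their sum exceeds a fixed $\delta>0$ in absolute value with probability at most $2ke^{-cn}$, where $c>0$ does not depend on $n$. The sum therefore tends to zero a.s.

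(b) Let $\omega_i(h)=\sup_{\|y\|\le h}\|p_i(\cdot+y)-p_i\|_1\le2$. Then

$$\int\Big|\mu_i(z+\varepsilon A)-\frac{|A|p_i(z)}{n}\Big|\,dz\le\frac{|A|}{n}\big(\mu_i^s(\mathbb R^d)+\omega_i(\rho\varepsilon)\big).$$

Translation is continuous in $L^1$, so $E\omega_0(h)\to0$ as $h\to0$. Apply the ergodic theorem for fixed $h$, and then let $h\to0$. The sum of these errors over $i\le m$ has upper limit at most $a|A|\theta(k)$.

(c) For fixed $z$, the sequence $W_i(z)$ is a product of two monotone sequences in $[0,1]$, so its total variation is at most 2. Summation by parts gives

$$\Big|\sum_{i=1}^mW_i(p_i-\bar p)\Big|\le3M_m,\qquad M_m=\max_{j\le m}\Big|\sum_{i=1}^j(p_i-\bar p)\Big|.$$

By the ergodic theorem and Fubini's theorem, almost surely $M_m/m\to0$ a.e. Also $M_m/m\le\bar p+m^{-1}\sum_{i\le m}p_i$. This bound converges a.e. to $2\bar p$, and its integral converges to $2\int\bar p$. The generalized dominated convergence theorem gives $\int M_m/m\to0$. So replacing $p_i$ by $\bar p$ costs $o(1)$.

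(d) By (7), replacing $\bar p$ by $f_X$ costs at most $a|A|(\theta(k)+\delta_k)$.

The first sum in (6) thus has upper limit at most $a|A|(2\theta(k)+\delta_k)$ in absolute value. The second sum is handled in the same way. Since $\Delta_n$ does not depend on $k$, we may let $k\to\infty$ and use (H3). □

### 5.2 Local Covers

For an integer $\ell\ge1$, let $L=\ell^2$ and $Q=(0,L)^d$. Divide $Q$ into $\ell^d$ *subcubes* of side $\ell$, and let $R$ be the diameter of a subcube. Put $Q'=\{x\in Q:\operatorname{dist}(x,\partial Q)>2R\}$. Then $|Q\setminus Q'|/L^d=O(1/\ell)$.

Let $\xi,\eta$ be disjoint finite subsets of $Q$. The *local ball* of $x\in\xi$ is the open ball about $x$ of radius $\operatorname{dist}(x,\eta\cup\partial Q)$. Call $\eta$ *dense* if it meets every subcube. We define two covering numbers.

- $U(\xi,\eta)$ is the least number of local balls that cover $\xi$.
- $V(\xi,\eta)$ is the least number of local balls that cover $\xi\cap Q'$ if $\eta$ is dense, and is zero otherwise.

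Clearly $0\le V\le U\le\#\xi$.

**Lemma 3.** *Let $X,Y$ be as in Section 1, and put $X_z=(X-z)\cap Q$ and $Y_z=(Y-z)\cap Q$. Then*

$$L^{-d}\int V(X_z,Y_z)\,dz\le\gamma(X,Y)\le L^{-d}\int U(X_z,Y_z)\,dz.$$

*Proof.* Tile space by the cubes $z+Q$, $z\in y+L\mathbb Z^d$, where $y$ is such that no target point lies on a face. It suffices to bound $\gamma$ by the corresponding sums over the tiles and then average over $y\in[0,L)^d$.

Each local ball lies inside the covering ball with the same center. This gives the upper bound.

For the lower bound, take a minimum cover and a tile in which $Y$ is dense. We may assume that the tile is $Q$. Let $x\in X\cap Q'$ lie in a ball of the cover with center $x'$ and radius $r$.

Suppose $r>R$. Let $c$ be the point of the segment $[x,x']$ at distance $\min(R,\|x-x'\|)$ from $x$. Then $c\in Q$ and $\operatorname{dist}(c,Y)\ge r-\|c-x'\|>R$, which contradicts density.

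So $r\le R$. It follows that $x'\in Q$ and $\operatorname{dist}(x',\partial Q)>R$, and the ball is the local ball of $x'$. The cover therefore has at least $V$ centers in this tile. □

Now let $\xi,\eta$ be independent Poisson processes on $Q$ with intensities $s,t\ge0$, and define

$$u_\ell(s,t)=L^{-d}EU,\qquad v_\ell(s,t)=L^{-d}EV.$$

Conditioning on the numbers of points shows that both functions are continuous. They satisfy $0\le v_\ell\le u_\ell\le s$.

**Lemma 4.** *As $\ell\to\infty$, $u_\ell(s,t)-v_\ell(s,t)\to0$ for $t>0$, and $u_\ell(s,0)\to0$.*

*Proof.* We have $U-V\le\#(\xi\setminus Q')+\#\xi\cdot1\{\eta\text{ is not dense}\}$. Hence

$$u_\ell-v_\ell\le s\big(O(1/\ell)+\ell^de^{-t\ell^d}\big).$$

If $\eta$ is empty, the local ball of a point of $\xi\cap Q'$ contains the subcube of that point. Then $U\le\ell^d+\#(\xi\setminus Q')$, and so $u_\ell(s,0)\le\ell^{-d}+sO(1/\ell)$. □

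### 5.3 The Singular Part of the Target Class

**Lemma 5.** *Almost surely, $\gamma(\mathcal X_m\cap S,\mathcal Y_n)=o(n)$ whenever $m/n\to a<\infty$.*

*Proof.* We use a cone argument, as in Stone [Sto77]. Partition the unit sphere into $c_0$ sets of diameter less than 1.

Consider target points that have the same nearest non-target point $y$, and whose directions from $y$ lie in one of these sets. Let $x=y+re$ be the farthest from $y$, where $\|e\|=1$. Any other such point $x'=y+r'e'$ satisfies

$$\|x-x'\|\le(r-r')+r'\|e-e'\|<r.$$

So $c_0$ covering balls suffice for any set of target points with a common nearest non-target point.

By (H2), given $\delta>0$ there is a compact $C\subset S$ with $F_X(S\setminus C)<\delta$ and $F_Y(C)=0$. Choose $h>0$ with $F_Y(C^h)<\delta$. We cover three groups of target points separately.

- Points of $S\setminus C$ are covered by their own balls.
- Points of $C$ within distance $h$ of $\mathcal Y_n$ need at most $c_0\#(\mathcal Y_n\cap C^h)$ balls.
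- The other points of $C$ have radius greater than $h$. They need a bounded number of balls, since $C$ is a finite union of sets of diameter less than $h$.

By the ergodic theorem, the total is at most $((a+c_0)\delta+o(1))n$. □

### 5.4 Almost Sure Bounds for $\Gamma_{m,n}/n$

Fix $\ell$ and put

$$\xi_n(z)=Q\cap\varepsilon^{-1}(\mathcal X_m-z),\qquad\eta_n(z)=Q\cap\varepsilon^{-1}(\mathcal Y_n-z).$$

Let $E_z$ denote expectation for independent Poisson processes on $Q$ with intensities $af_X(z)$ and $f_Y(z)$.

**Lemma 6.** *Let $H=V$ or $H=\#\xi-U$. Almost surely, whenever $m/n\to a\in(0,\infty)$,*

$$\liminf\int H(\xi_n(z),\eta_n(z))\,dz\ge\int E_zH\,dz.$$

*The same holds with $\mathcal X_m\setminus S$ in place of $\mathcal X_m$.*

*Proof.* Partition $Q$ into $2^{jd}$ congruent cells by repeated halving. The *$j$-pattern* of $(\xi,\eta)$ records which cells meet $\xi$ and which meet $\eta$. Let $H_j(\xi,\eta)$ be the infimum of $H$ over all disjoint pairs with the same $j$-pattern. Then $0\le H_j\le H_{j+1}\le H$.

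Apply Lemma 2 to the countably many choices in which $A,A'$ are unions of cells and $D=[-M,M]^d$ with $M\in\mathbb N$. By inclusion–exclusion, the measure of the set of $z\in D$ with a given pattern converges to the integral over $D$ of its Poisson probability. Therefore

$$\liminf\int H(\xi_n(z),\eta_n(z))\,dz\ge\int_DE_zH_j\,dz.$$

By monotone convergence, it remains to show that $H_j\to H$ for almost every Poisson pair.

Almost surely, no point of such a pair lies on the boundary of $Q'$ or of a subcube, and no point of $\xi$ lies on the boundary of a local ball. Let $j$ be large, and let $(\xi',\eta')$ have the same $j$-pattern. Send each point of $\xi'$ to the unique point of $\xi$ in its cell. This map is onto. It preserves membership in $Q'$, and it preserves, in both directions, the relation that one point lies in the local ball of another. Also, $\eta'$ is dense if and only if $\eta$ is.

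So $U$ and $V$ take the same values on the two pairs, while $\#\xi'\ge\#\xi$. Hence $H_j(\xi,\eta)=H(\xi,\eta)$ for all large $j$. □

We claim that almost surely, for every $\ell$ and whenever $m/n\to a\in(0,\infty)$,

$$\int v_\ell(af_X,f_Y)\,dz\le\liminf\frac{\Gamma_{m,n}}n\le\limsup\frac{\Gamma_{m,n}}n\le\int u_\ell(af_X,f_Y)\,dz. \tag{8}$$

Dilating both classes does not change $\gamma$. Lemma 3 thus gives $\Gamma_{m,n}/n\ge L^{-d}\int V(\xi_n(z),\eta_n(z))\,dz$, and Lemma 6 gives the first inequality.

For the last inequality, the covering balls depend only on their centers and on $\mathcal Y_n$. So Lemma 5 gives

$$\Gamma_{m,n}\le\gamma(\mathcal X_m\setminus S,\mathcal Y_n)+o(n).$$

Form $\xi_n(z)$ from $\mathcal X_m\setminus S$. By Lemma 3,

$$\frac{\gamma(\mathcal X_m\setminus S,\mathcal Y_n)}n\le\frac{\#(\mathcal X_m\setminus S)}n-L^{-d}\int(\#\xi-U)(\xi_n(z),\eta_n(z))\,dz.$$

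For every $k$, $\#(\mathcal X_m\setminus S)$ is at most $k$ plus the number of $k$-fresh $X_i$ with $i\le m$. By (3) and the ergodic theorem, the first term on the right has upper limit at most $a\int f_X$. By Lemma 6, the subtracted term has lower limit at least $\int(af_X-u_\ell(af_X,f_Y))$. This proves (8).

### 5.5 Identification of the Limit

Let $s,t>0$. Apply (8) with $a=s/t$ to independent uniform samples on a cube of volume $1/t$. The outer terms of (8) are then $v_\ell(s,t)/t$ and $u_\ell(s,t)/t$.

By Lemma 4, $\Gamma_{m,n}/n$ converges a.s. to a constant for these samples. By dilation invariance the constant depends only on $a$, and we call it $\varphi(a)$. Set $\varphi(0)=0$. For $s\ge0$ and $t>0$ we have

$$v_\ell(s,t)\le t\,\varphi(s/t)\le u_\ell(s,t), \tag{9}$$

and both bounds converge to the middle term. For $t=0$ both bounds tend to zero. The integrands in (8) are dominated by $af_X$, so letting $\ell\to\infty$ proves (2).

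By (9), $\varphi=\sup_\ell v_\ell(\cdot,1)=\inf_\ell u_\ell(\cdot,1)$. Hence $\varphi$ is both lower and upper semicontinuous, and $\varphi(a)\le a$. Considering the event that $\xi$ is a single point of $Q'$ gives

$$\varphi(a)\ge v_\ell(a,1)\ge a\,e^{-aL^d}\,\frac{|Q'|}{L^d}\,P[\eta\text{ is dense}],$$

where $\eta$ has intensity 1. This is positive for large $\ell$. Letting $a\to0$ and then $\ell\to\infty$ shows that $\varphi(a)/a\to1$. For $d=1$, the theorem of [DW02] quoted at (1) identifies $\varphi$. This completes the proof of Theorem 1. □

## 6 Additive Noise

We now prove Theorem 2. An ergodic sequence joined with independent i.i.d. sequences is ergodic. If $\sigma=0$, then $(X_0,Y_0)$ has a density given the past and the whole signal. Part (i) therefore follows from Lemma 1(ii) and Theorem 1.

For part (ii) we alternate between two kinds of behavior on widely separated scales, a strategy also used in [AS16]. Write

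$$Z_i=\sum_{j\ge1}2^{-j}b_{i,j},\qquad b_{i,j}\in\{0,1\}^d.$$

For each $j$, let $(b_{i,j})_{i\in\mathbb Z}$ be a stationary chain with uniform marginal. At each step it is redrawn uniformly with probability $q_j$, and otherwise it stays put. These chains are independent.

If every $q_j$ is positive, then $(Z_i)$ is a Markov chain with uniform marginal. It is ergodic, because any finite set of digits forms an irreducible aperiodic chain.

Suppose that positive $q_1,\dots,q_J$ have been chosen, and put $G_i=\sum_{j\le J}2^{-j}b_{i,j}$. We consider two provisional ways to complete the choice.

*Fast completion.* Take $q_j=1$ for all $j>J$. Then $X_i$ is the sum of $G_i$ and i.i.d. noise with a density, and $X_i$ is uniform. By Lemma 1(ii) and Theorem 1, $\Gamma_{\lfloor an\rfloor,n}/n\to\varphi(a)$ a.s.

*Frozen completion.* Take $q_j=0$ for all $j>J$, and condition on the constant $y=Z_i-G_i$. The resulting sequence is stationary and ergodic, and it satisfies (H1) and (H2).

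Here $F_X$ is the average of the translates of $\kappa$ by $y+x$, where $x$ runs over the finite group $\Lambda_J=2^{-J}\mathbb Z^d/\mathbb Z^d$. The conditional law of $X_0$ given the past is a mixture of the same translates, so it is absolutely continuous with respect to $F_X$. Thus $\theta(1)=0$, and values can repeat only at atoms of $F_X$.

Let $g$ be the density of the absolutely continuous part of $\kappa$, and put $g_J(z)=2^{-Jd}\sum_{x\in\Lambda_J}g(z-x)$, with arguments taken modulo 1. Then $f_X=g_J(\cdot-y)$ on $T$, and Theorem 1 gives

$$\frac{\Gamma_{\lfloor an\rfloor,n}}n\to c_J=\int_T\varphi(ag_J(z))\,dz\quad\text{a.s.}$$

The limit does not depend on $y$.

As $J\to\infty$, $g_J\to1-\sigma$ in $L^1(T)$. This is clear for continuous periodic $g$, and it follows in general because averaging is an $L^1$ contraction. Since $\varphi$ is continuous and $0\le\varphi(s)\le s$, we get $c_J\to\varphi((1-\sigma)a)$.

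We now choose the $q_j$ in stages, starting from $J_1=0$. At stage $r$, the first $J_r$ values are fixed. If $r$ is odd, use the fast completion and put $\tau_r=\varphi(a)$. If $r$ is even, use the frozen completion and put $\tau_r=c_{J_r}$. Choose $n_r$ larger than all earlier choices so that, with $m_r=\lfloor an_r\rfloor$, this completion satisfies

$$P\big[\,|\Gamma_{m_r,n_r}/n_r-\tau_r|>1/r\,\big]<2^{-r}. \tag{10}$$

Almost surely the points $X_1,\dots,X_{m_r}$ lie in the interior of $T$. Almost surely none of them lies on the boundary of a covering ball, since the non-target points have a density and are independent of them. Small displacements therefore leave the digraph on the indices $1,\dots,m_r$ unchanged.

Choose $J_{r+1}>J_r$ so large that, with probability at least $1-2^{-r}$, no alteration of the digits beyond $J_{r+1}$ changes $\Gamma_{m_r,n_r}$. For $J_r<j\le J_{r+1}$, set $q_j=1$ if $r$ is odd. If $r$ is even, take these $q_j$ positive but so small that, with probability at least $1-2^{-r}$, none of these digits is redrawn at times $1,\dots,m_r$.

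The final signal can be coupled to the completion used at stage $r$ so that their first $J_{r+1}$ digits agree at times $1,\dots,m_r$ with probability at least $1-2^{-r}$. Hence (10) holds for the final signal with $3\cdot2^{-r}$ on the right. The Borel–Cantelli lemma gives the two stated limits, along odd and even $r$.

Finally, $\varphi((1-\sigma)a)\le(1-\sigma)a<\varphi(a)$ for all small $a$. If $\sigma=1$, the two limits are $0$ and $\varphi(a)>0$. If $d=1$, they differ because (1) is strictly increasing. □

## 7 Discussion

Theorem 1 extends the strong law of [DW02] from independent uniform points on an interval to stationary ergodic data in $\mathbb R^d$ satisfying (H1)–(H3). Within this class, neither long memory nor dependence between the classes changes the asymptotic number of prototypes, except through repeated observations.

Theorem 2 shows that absolute continuity is the exact requirement for additive noise when the signal and the ratio are arbitrary. It does not say that (H3) is necessary for each individual process. In particular, orbits of deterministic maps with a continuous invariant law violate (H3), and a strong law for them would have to use the geometry of the map. We also give no rate of convergence and no closed form for $\varphi$ when $d\ge2$.

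## References

[ABC+24] N. Álvarez, V. Becher, E. Cesaratto, M. Mereb, Y. Peres and B. Weiss. Poisson genericity in numeration systems with exponentially mixing probabilities. arXiv:2411.04116, 2024.

[AS16] A. Arlotto and J. M. Steele. Beardwood–Halton–Hammersley theorem for stationary ergodic sequences: a counterexample. *Ann. Appl. Probab.*, 26, 2016.

[Bra05] R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surveys*, 2:107–144, 2005.

[CC00] A. Cannon and L. Cowen. Approximation algorithms for the class cover problem. In *6th International Symposium on Artificial Intelligence and Mathematics*, 2000.

[CWX21] E. Ceyhan, J. C. Wierman and P. Xiang. Law of large numbers for a two-dimensional class cover problem. *ESAIM Probab. Stat.*, 25:376–407, 2021.

[DR78] R. Durrett and S. Resnick. Functional limit theorems for dependent variables. *Ann. Probab.*, 6:829–846, 1978.

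[DW02] J. DeVinney and J. C. Wierman. A SLLN for a one-dimensional class cover problem. *Statist. Probab. Lett.*, 59:425–435, 2002.

[Fre74] D. Freedman. The Poisson approximation for dependent events. *Ann. Probab.*, 2:256–269, 1974.

[Gyo81] L. Györfi. Strongly consistent density estimate from ergodic sample. *J. Multivariate Anal.*, 11:81–84, 1981.

[MP21] D. Mitsche and M. D. Penrose. Limit theory of combinatorial optimization for random geometric graphs. *Ann. Appl. Probab.*, 31, 2021.

[PDM01] C. Priebe, J. DeVinney and D. Marchette. On the distribution of the domination number for random class cover catch digraphs. *Statist. Probab. Lett.*, 55:239–246, 2001.

[PMDS03] C. Priebe, D. Marchette, J. DeVinney and D. Socolinsky. Classification using class cover catch digraphs. *J. Classification*, 20:3–23, 2003.

[PY03] M. D. Penrose and J. E. Yukich. Weak laws of large numbers in geometric probability. *Ann. Appl. Probab.*, 13:277–303, 2003.

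[Spi64] F. Spitzer. *Principles of Random Walk*. Van Nostrand, 1964.

[Sto77] C. J. Stone. Consistent nonparametric regression. *Ann. Statist.*, 5, 1977.

[WX08] J. C. Wierman and P. Xiang. A general SLLN for the one-dimensional class cover problem. *Statist. Probab. Lett.*, 78, 2008.

[XW09] P. Xiang and J. C. Wierman. A CLT for a one-dimensional class cover problem. *Statist. Probab. Lett.*, 79:223–233, 2009.

[Yuk98] J. E. Yukich. *Probability Theory of Classical Euclidean Optimization Problems*. Lecture Notes in Mathematics 1675, Springer, 1998.
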